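# Constrained Linear Output Feedback with Dimension-Free Memory: A Sharp Threshold at Twice the Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order model predictive control enforces hard constraints on a high-dimensional linear system at low online cost, provided the system has an accurate low-order model. This paper asks how small a constraint-satisfying controller can be when no such model is assumed. The system is linear and possibly unstable. It has convex constraints, energy growth at most $\rho\le1$ per step, and $p$ sensors of at most unit norm with noise bounded by $\eta$. Suppose that some benchmark controller, of any complexity, satisfies the constraints and keeps the state in the unit ball under an extra disturbance of norm $\gamma$ and noise $2\eta+\epsilon$. Then a finite-state controller satisfies the same constraints for all time with $O((1+\rho/\gamma)\epsilon^{-2}\log(2p/\gamma))$ bits of writable memory, whatever the state dimension. For polyhedral data and fixed $\epsilon$ and $\rho/\gamma$, its lookup table is obtained from polynomially many second-order cone programs. The factor two is sharp. For $\rho=\gamma=h\to0$ and small fixed $\eta$ and $\epsilon\le\eta/3$, the worst-case memory is of order $\log(p/h)$ if the benchmark tolerates noise $2\eta+\epsilon$, and of order $p/h$ if it tolerates only $2\eta-\epsilon$.

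## I. Introduction

Model predictive control (MPC) enforces state and input constraints by planning with a model of the plant [1]. When the model is a discretized partial differential equation, even propagating one state estimate in real time can be too expensive. The usual remedy is to plan with a reduced order model (ROM) and to tighten the constraints by a bound on its error.

Guarantees of this kind were given in [2], [3]. Lorenzetti, McClellan, Farhat and Pavone [4] developed a reduced order MPC (ROMPC) scheme for output feedback with bounded noise, and applied it to an aircraft model with about $10^6$ states. They check the stability of their design a posteriori and leave its sub-optimality open. Later work treats nonlinear ROMs [5], [6] and output-constrained control of switched systems [7].

These methods are useful when the ROM error is small. If the tightened problem is infeasible, they do not say whether another small controller would succeed. The question matters most for transport and wave problems, where linear subspaces approximate poorly. This difficulty is known as the Kolmogorov barrier [8]. For a stable plant, truncating the impulse response removes the dependence on the state dimension. However, the resulting order is proportional to the sampling rate, which typically grows as the mesh is refined.

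Controller size has also been studied without ROMs. Data-rate theorems concern the communication needed for stabilization [9], including in infinite dimensions [10]. Symbolic controllers grid the state space [11] or, for incrementally stable systems, store a window of inputs [12]. Their memory in bits grows linearly with the dimension or the window length. Memory and performance bounds for finite partially observed Markov decision processes are given in [13]. To our knowledge, the memory needed to match an arbitrary controller under hard constraints and bounded noise, uniformly in the dimension, has not been determined.

*Statement of Contributions:* We determine this memory for linear systems with convex constraints, bounded sensors and bounded energy growth. The comparison is with any causal controller that keeps the state bounded and has a margin against disturbances and noise.

1. If the benchmark tolerates slightly more than twice the actual noise, it can be replaced by a controller whose memory is independent of the dimension and logarithmic in the sampling rate. The constraints hold exactly for all time, and the cost is bounded in terms of the benchmark's cost. The plant need not be stable or reducible (Theorem 1).
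2. For polyhedral data, a constraint-satisfying controller of this size is found by convex programming, without knowing the benchmark (Theorem 2).
3. If the benchmark tolerates slightly less than twice the noise, the worst-case memory is exponentially larger (Theorem 3). For small noise and margins, the upper bound has the optimal order in all of its parameters (Theorem 4).

Several ingredients are classical. The estimator's correction count is the perceptron argument of Novikoff [14], which is closely related to Yakubovich's dead-zone algorithms [15]. Storing only the mistakes of an online learner is a sample compression scheme [16]. We also use purified outputs [17], set-membership estimation [18] and scenario trees [19], and a factor two is familiar from worst-case estimation [20]. The new elements are a small scenario tree that loses nothing against any benchmark, a handover rule that lets a controller of an unstable plant discard its past without violating constraints, and the matching lower bounds.

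*Organization:* Section II formulates the problem and Section III defines the controller. Section IV gives its closed-loop guarantees, Section V treats synthesis, and Section VI gives the lower bounds. All proofs are in the Appendix.

## II. Problem Formulation

This section defines the plant, the benchmark and the measure of controller size. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\mathbb B$ is the closed unit ball.

### A. Full Order Model

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x\in\mathbb R^{n^f}$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The uncertainty satisfies
$$x_0\in\mathcal X_0,\qquad w_k\in\mathcal W,\qquad \|v_k\|_\infty\le\eta.\tag{2}$$
The constraints are $(x_k,u_k)\in\mathcal Z$, and the stage cost is $\ell(x_k,u_k)$.

**Assumption 1.** The sets $\mathcal X_0\subseteq\mathbb B$ and $\mathcal W$ are compact, convex and contain the origin. The set $\mathcal Z$ is closed and convex, and $\ell$ is convex and nonnegative. Each row $C_i$ of $C$ has norm at most one.

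**Assumption 2.** For some $\rho\in[0,1]$,
$$\|Ae+w\|^2\le\|e\|^2+\rho\qquad\text{for all }\|e\|\le2,\ w\in\mathcal W.$$

Any quadratic energy can be used after a change of coordinates. Suppose that (1) samples, with a small period $h$, a continuous-time system whose free response grows at most like $\exp(at)$, $a\ge0$, and whose disturbance has norm at most $b$. Then $\rho=O((a+b)h)$, regardless of the dimension and of how fast the system oscillates.

### B. Constrained Control Problem

A *controller* is any sequence of maps $u_k=\pi_k(y_0,\dots,y_k)$. Let $\mathcal W_\gamma:=\mathcal W+\gamma\mathbb B$.

A controller is a **$(\gamma,\nu)$-benchmark** with horizon $N$ and cost $J$ if
$$(x_k,u_k)\in\mathcal Z,\quad \|x_k\|\le1\quad(0\le k\le N),\qquad \sum_{k=0}^N\ell(x_k,u_k)\le J$$
whenever $x_0\in\mathcal X_0$, $w_k\in\mathcal W_\gamma$ and $\|v_k\|_\infty\le\nu$. For an infinite horizon, only the first two conditions are required. A benchmark may be nonlinear and discontinuous, and it may use unlimited memory and computation.

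### C. Finite-State Controllers

A *finite-state controller* has the form
$$\omega_{k+1}=F(\omega_k,y_k),\qquad u_k=G(\omega_k,y_k),$$
where $\omega_k$ lies in a finite set $\Omega$ and $\omega_0$ is fixed. Its **memory** is $\log_2|\Omega|$ bits. This counts the information carried from one step to the next. The read-only storage and arithmetic needed for $F$ and $G$ are bounded separately.

## III. Finite-State Predictive Control

The scheme consists of an estimator that is corrected only rarely, a control problem posed on the tree of possible corrections, and a handover rule. Fix $\gamma,\epsilon\in(0,1]$ and integers
$$L=\lceil6/\gamma\rceil,\qquad N\ge4L,\qquad K=\left\lfloor\frac{1+N(\rho+6\gamma)}{\epsilon^2}\right\rfloor.\tag{3}$$

### A. Estimator and Error Tubes

Write $x_k=\bar x_k+d_k$, where $\bar x_{k+1}=A\bar x_k+Bu_k$ and $\bar x_0=0$. Then $d_0=x_0$ and $d_{k+1}=Ad_k+w_k$, independently of the inputs.

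A *record* is a sequence $\sigma=(q_0,\dots,q_k)$ in $\mathbb Z^p$ with $k\le N$ and $\sum_j\|q_j\|_1\le K$. Starting from $\hat d_0^-=0$, it defines
$$\hat d_j^+=\hat d_j^-+\epsilon C^Tq_j,\qquad \hat y_j=C\hat d_j^+,\qquad \hat d_j=\operatorname{proj}_{\mathcal E_j}\hat d_j^+,\qquad \hat d_{j+1}^-=A\hat d_j.\tag{4}$$
Here $\operatorname{proj}$ is Euclidean projection, and $\mathcal E_j$ is the set of endpoints $d_j$ of the trajectories in
$$\mathcal D_j=\Big\{(d_0,\dots,d_j):\ d_0\in\mathcal X_0,\ \ d_{i+1}-Ad_i\in\mathcal W_\gamma\ (i<j),\ \ \|Cd_i-\hat y_i\|_\infty\le2\eta+\epsilon\ (i\le j)\Big\}.$$
Both sets are compact and convex.

The record is *admissible* if every $\mathcal D_j$ is nonempty. Admissible records form a finite tree $\mathcal T$. We write $\mathcal D(\sigma)$, $\mathcal E(\sigma)$ and $\hat d(\sigma)$ for the objects at the last index of $\sigma$, and $\sigma_j=(q_0,\dots,q_j)$ for its prefixes.

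### B. Control Problem on the Tree

Assign an input $u(\sigma)$ to each $\sigma\in\mathcal T$. Set $\bar x(\sigma_0)=0$ and $\bar x(\sigma_{j+1})=A\bar x(\sigma_j)+Bu(\sigma_j)$. The inputs are chosen so that, for all $\sigma\in\mathcal T$,
$$(\bar x(\sigma)+d,\,u(\sigma))\in\mathcal Z\qquad\text{for all }d\in\mathcal E(\sigma),\tag{5a}$$
$$\|\bar x(\sigma)+\hat d(\sigma)\|\le1,\tag{5b}$$
and, for records of length $N+1$,
$$\sum_{j=0}^N\ell(\bar x(\sigma_j)+d_j,\,u(\sigma_j))\le J\qquad\text{for all }(d_0,\dots,d_N)\in\mathcal D(\sigma).\tag{5c}$$
These conditions are convex in the inputs. As in tube MPC, (5a) tightens the constraints on a nominal trajectory. Here the tube depends on the record.

A solution defines the *tree controller* of Algorithm 1. Each pass through step 2 is called a *correction*.

> **Algorithm 1: Tree controller, time $k$ (online)**
>
> 1. Set $q\leftarrow0$ and $\delta\leftarrow y_k-C(\bar x_k+\hat d_k^-)$.
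> 2. While some $|\delta_i|>\eta+\epsilon$, take the first such $i$ and let $\varsigma=\operatorname{sign}\delta_i$. Add $\varsigma$ to the $i$-th entry of $q$, and set $\delta\leftarrow\delta-\epsilon\varsigma\,CC_i^T$.
> 3. Append $q$ to the record $\sigma$ and apply $u(\sigma)$.

The prediction $C(\bar x_k+\hat d_k^-)\in\mathbb R^p$ depends only on the previous record, so it can be tabulated offline. No full order vector is needed online.

### C. Handover

A tree controller runs for a finite time and must start in $\mathcal X_0$, so it cannot simply be restarted. Instead, a new copy is started on a virtual plant at rest, which is then gradually merged with the real plant.

Let $P=N-2L$. The first copy starts at time $0$, and a new copy starts at each time $t=P,2P,\dots$. For $k=t+i$, define
$$\phi_i=\min\{i/L,1\},\qquad \psi_i=\max\{i/L-1,0\},\qquad 0\le i\le2L.$$
For $0\le i<2L$, let $\mu_k$ and $\mu_k'$ be the outputs of the old and new copies, and let
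$$\zeta_t=0,\qquad \zeta_{k+1}=A\zeta_k+B(\mu_k'-\phi_{i+1}\mu_k).\tag{6}$$

> **Algorithm 2: Handover, time $k=t+i$ with $0\le i<2L$ (online)**
>
> 1. Give the old copy the measurement $y_k-\psi_iC\zeta_k$, and obtain $\mu_k$.
> 2. Give the new copy the measurement $\phi_iy_k+(1-\psi_i)C\zeta_k$, and obtain $\mu'_k$.
> 3. Apply $u_k=(1-\psi_i)\mu_k+\psi_i\mu_k'$.

At time $t+2L$ the old copy is erased. Outside handovers, the single active copy receives $y_k$ and its output is applied. Since $P\ge2L$, at most two copies are ever active. The vector $\zeta_k$ is determined by their records and need not be stored.

## IV. Closed-Loop Performance

This section shows that the tree loses nothing against a benchmark, that the budget of $K$ corrections suffices, and that handovers preserve the constraints. Assumptions 1 and 2 and the parameters (3) are in force throughout.

### A. Finite Horizon

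**Lemma 1 (Feasibility).** *Suppose a $(\gamma,2\eta+\epsilon)$-benchmark with horizon $N$ and cost $J$ exists. Then (5a)–(5c) are feasible, and every $\mathcal E(\sigma)$ has diameter at most $2$.*

**Lemma 2 (Finite-Horizon Constraint Satisfaction).** *Suppose every $\mathcal E(\sigma)$ has diameter at most $2$ and the inputs satisfy (5a)–(5c). Let $x_0\in\mathcal X_0$, $w_k\in\mathcal W_\gamma$ and $\|v_k\|_\infty\le\eta$. Then, up to time $N$, the tree controller makes at most $K$ corrections, its record stays in $\mathcal T$, and*
$$(x_k,u_k)\in\mathcal Z,\quad\|x_k\|\le3\quad(0\le k\le N),\qquad\sum_{k=0}^N\ell(x_k,u_k)\le J.\tag{7}$$

### B. Infinite Horizon

**Lemma 3 (Handover).** *Take any controller that guarantees (7) for all $x_0\in\mathcal X_0$, $w_k\in\mathcal W_\gamma$ and $\|v_k\|_\infty\le\eta$. Run copies of it as in Section III-C. Then, under (2), for all $k\ge0$ and $t\ge1$,*
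$$(x_k,u_k)\in\mathcal Z,\qquad\|x_k\|\le3,\qquad\sum_{j=0}^{t-1}\ell(x_j,u_j)\le\left\lceil\frac{t}{N-2L}\right\rceil J.\tag{8}$$

Define $\Gamma=\binom{2p(N+1)+K}{K}$.

**Theorem 1 (Dimension-Free Controller).** *Let Assumptions 1 and 2 hold, and suppose a $(\gamma,2\eta+\epsilon)$-benchmark with horizon $N$ and cost $J$ exists. Then the scheme of Section III is a finite-state controller that guarantees (8) under (2). Its memory is at most*
$$\log_2(2N)+2K\log_2\!\Big(3+\frac{6p(N+1)}{K}\Big).$$
*For $N=4L$ and a universal constant $c$, this is at most*
$$c\,K_0\log_2\!\Big(2+\frac{p}{\gamma K_0}\Big),\qquad K_0=\frac{1+\rho/\gamma}{\epsilon^2}.\tag{9}$$
*Its read-only data are $CC^T$ and $m+3p$ numbers for each of at most $(N+1)\Gamma$ records. Each step uses $O(1)$ table lookups and $O(m+p)$ arithmetic operations, plus $O(p)$ per correction.*

None of these bounds involves $n^f$ or the number of constraints. Under fast sampling, a fixed extra disturbance level corresponds to $\gamma$ proportional to $h$. Then $K_0$ stays bounded and the memory is $O(\log(p/h))$.

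The theorem also bounds sub-optimality. The long-run average cost is at most $J/(N-2L)$. This is within a factor $1+O(1/(\gamma N))$ of the average $J/(N+1)$ that the benchmark guarantees under the enlarged uncertainty.

## V. Controller Synthesis

This section considers how the controller is computed. Theorem 2 does not require the benchmark to be known. Corollary 1 avoids the lookup table when an affine design is available for a stable plant.

### A. Polyhedral Data

**Theorem 2 (Convex Synthesis).** *In the setting of Theorem 1, let $\ell=0$, and let $\mathcal X_0$, $\mathcal W$ and $\mathcal Z$ be given by $n_c$ linear inequalities in total. Then the controller can be constructed from the problem data by solving at most $(n_c+1)(N+1)\Gamma+1$ second-order cone programs. Each has size polynomial in $n^f,m,p,n_c,N$ and $\Gamma$. For $N=4L$ and fixed $\epsilon$ and $\rho/\gamma$, their number and sizes are polynomial in $n^f,m,p,n_c$ and $1/\gamma$.*

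The cone programs are taken to be solved exactly. By Lemma 1, infeasibility of (5a)–(5b) proves that no benchmark exists, of any order or structure.

### B. Stable Plants

For a stable plant, the disturbance margin follows from ordinary constraint tightening.

**Corollary 1 (Stable Plants).** *Let Assumption 1 hold with $\|A\|\le1-a$ and $\mathcal W\subseteq a\mathbb B$, where $0<a\le1/5$, and let $0<\epsilon\le1/2$. Suppose a controller $\pi$ ensures*
$$\|x_k\|\le\tfrac12,\qquad(x_k+\epsilon\mathbb B)\times\{u_k\}\subseteq\mathcal Z\qquad(k\ge0)$$
*for all $x_0\in\mathcal X_0$, $w_k\in\mathcal W$ and $\|v_k\|_\infty\le2\eta+2\epsilon$. Then a controller with $O(\epsilon^{-3}\log(p/a))$ bits of memory satisfies the constraints for all time under (2).*

*If $\pi$ is affine, this controller can be implemented with $O(p(m+p)/(a\epsilon)^2)$ stored constants and $O(\epsilon^{-3}(m+p))$ operations per step.*

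### C. Remarks

For general benchmarks, the table size is a polynomial whose degree is proportional to $K$. With the present constants, Theorem 2 is a complexity result and not a practical design method.

The bounds are uniform over a family of discretizations only if the sensor norms are uniformly bounded in the chosen energy norm. This holds for spatial averages and rigid-body measurements, and it can fail for point measurements.

Finally, (8) asserts boundedness of the state. Asymptotic convergence is not claimed.

## VI. Lower Bounds on Memory

This section shows that neither the factor two nor the order of (9) can be improved in general.

Consider all problems, of any dimensions $n^f$ and $m$, that satisfy Assumptions 1 and 2 and have an infinite-horizon $(\gamma,\nu)$-benchmark. For each, take the least memory of a finite-state controller that satisfies the constraints for all time under (2). Let $M(p,\rho,\gamma,\eta,\nu)$ be the supremum of these values. Below, $c_1$ and $c_2$ denote positive universal constants.

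### A. A Transport Model

The examples are discretized advection equations. The state consists of cells $x^1,\dots,x^{T+D+E}\in\mathbb R^p$, divided into a *source* of $T$ cells, a *transit section* of $D$ cells and an *outlet* of $E\ge0$ cells. With $x^0=0$, the dynamics are $x^i_{k+1}=x_k^{i-1}+w_k^i$, except that
$$x^{T+1}_{k+1}=\lambda x_k^T+w_k^{T+1},\qquad x_{k+1}^{T+D+1}=x_k^{T+D}-\lambda u_k+w_k^{T+D+1}.$$
Here $0<\lambda\le1$, and the second equation is absent if $E=0$. Thus $\|A\|\le1$.

Let $s_k$ denote the content of the last source cell. The measurement is $y_k=s_k+v_k$, which the inputs do not affect. Let $\mathcal X_0=\{0\}$ and $\mathcal W=T^{-1}\mathcal S\times\{0\}$. The set $\mathcal S\subset(\mathbb R^p)^T$ is compact, convex, symmetric and invariant under permutations of the cells.

Taking disturbances at negative times to be zero,
$$s_k=\sum_{i=1}^Tw^i_{k-1-T+i}.\tag{10}$$
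Any signal that vanishes for $k<T$ and whose windows of length $T$ all lie in $\mathcal S$ can therefore occur. It is produced by $w_k^i=s_{k+1+T-i}/T$. For disturbances in $\mathcal W$, also $x_k^{T+D}=\lambda s_{k-D}$.

### B. The Threshold

**Theorem 3 (Threshold at Twice the Noise).** *Let $0<\eta\le1/60$, $0<\epsilon\le\eta/3$ and $0<h\le\epsilon^6$. Then, for every $p\ge1$,*
$$\frac{c_1}{\epsilon^2}\log_2\frac ph\ \le\ M(p,h,h,\eta,2\eta+\epsilon)\ \le\ \frac{c_2}{\epsilon^2}\log_2\frac ph,\tag{11}$$
$$c_1\,\epsilon\,\frac ph\ \le\ M(p,h,h,\eta,2\eta-\epsilon)\ \le\ c_2\,\frac ph\log_2\frac1\eta.\tag{12}$$

Both lower bounds use the transport model with
$$\lambda=1,\quad E=0,\quad T=\Big\lceil\frac1{3h}\Big\rceil,\quad D=\Big\lfloor\frac{\epsilon}{2h}\Big\rfloor,\quad\mathcal S=\tfrac1{15}\mathbb B,\quad\mathcal Z=\{\|x^{T+D}-u\|_\infty\le\beta\},\tag{13}$$
where $\beta=\nu+\epsilon/2$ and $\nu=2\eta\pm\epsilon$. The input must cancel a wave that passed the sensors $D$ steps earlier. Since $n^f$ is of order $p/h$, the memory needed below the threshold is proportional to the full dimension.

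Above the threshold, $O(\epsilon^{-2}\log n^f)$ bits suffice for this plant. A classical width argument [21] shows that a linear reduced order estimator cannot achieve a comparable reduction.

**Proposition 1.** *Consider (13) with $\nu=2\eta+\epsilon$ and parameters as in Theorem 3. Suppose the constraints are satisfied under (2) by a controller*
$$\hat x_{k+1}=F_k\hat x_k+G_ky_k+f_k,\qquad u_k=\kappa_k(\hat x_k,y_k),\qquad\hat x_k\in\mathbb R^n,$$
*where $\hat x_0,F_k,G_k,f_k$ are fixed and the maps $\kappa_k$ are arbitrary. Then $n\ge\epsilon n^f/4$.*

The ROMPC scheme of [4], started at time zero, has this form for every choice of bases and gains, because its nominal trajectory does not depend on the measurements.

### C. Dependence on the Disturbance Margin

The factor $\rho/\gamma$ in (9) is also necessary.

**Theorem 4 (Optimal Order of Memory).** *Let $0\le\eta\le\epsilon\le10^{-4}$ and $0<640\gamma\le\rho\le\epsilon^2$. Then, for every $p\ge1$,*
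$$c_1\frac{\rho}{\gamma\epsilon^2}\log_2\frac{2p\epsilon^2}{\rho}\ \le\ M(p,\rho,\gamma,\eta,2\eta+\epsilon)\ \le\ c_2\frac{\rho}{\gamma\epsilon^2}\log_2\frac{2p\epsilon^2}{\rho}.$$

The formula has a direct interpretation. Corrections occur at rate $\rho/\epsilon^2$, and each must be remembered for about $1/\gamma$ steps. The logarithm is the number of bits needed to say when, and at which sensor, a correction occurred.

## VII. Conclusion

For linear systems with convex constraints, bounded sensors and bounded energy growth, a controller with little memory does not require an accurate low-order model. It is enough that some controller keeps the state bounded and satisfies the constraints with a disturbance margin and slightly more than twice the sensor noise. With slightly less than twice the noise, the required memory can be proportional to the full dimension.

*Future Work:* Several questions remain. First, the critical case $\nu=2\eta$ and the exact dependence on $\epsilon$ in (12) are open. Second, practical use would require smaller constants and a way to generate only the relevant part of the tree. Third, the handover rule uses linearity and convexity, and it is not known which nonlinear problems admit a substitute.

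## Appendix

### Proof of Lemma 1

Let $\pi$ be the benchmark. For $\sigma=(q_0,\dots,q_k)\in\mathcal T$, define
$$u(\sigma)=\pi_k\big(C\bar x(\sigma_0)+\hat y_0,\ \dots,\ C\bar x(\sigma_k)+\hat y_k\big).\tag{14}$$
This is a valid recursive definition, because the right side involves only the inputs of proper prefixes.

Take any $(d_0,\dots,d_k)\in\mathcal D(\sigma)$, and set $x_j=\bar x(\sigma_j)+d_j$ and $v_j=\hat y_j-Cd_j$. Then
$$x_0\in\mathcal X_0,\qquad x_{j+1}-Ax_j-Bu(\sigma_j)\in\mathcal W_\gamma,\qquad\|v_j\|_\infty\le2\eta+\epsilon.$$
The arguments of $\pi_k$ in (14) equal $Cx_j+v_j$. Hence $(x_j,u(\sigma_j))_{j\le k}$ is a closed-loop trajectory of $\pi$ covered by its guarantee.

This gives (5a), (5c) and $\bar x(\sigma)+\mathcal E(\sigma)\subseteq\mathbb B$. The inclusion gives the diameter bound. It also gives (5b), since $\hat d(\sigma)\in\mathcal E(\sigma)$. ∎

### Proof of Lemma 2

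For $\|e\|\le2$, $w\in\mathcal W$ and $\|g\|\le\gamma\le1$, Assumption 2 gives $\|Ae+w\|\le\sqrt5$. Therefore
$$\|Ae+w+g\|^2\le\|e\|^2+\rho+2\sqrt5\,\gamma+\gamma^2\le\|e\|^2+\rho+6\gamma.\tag{15}$$

Let $n_k$ be the number of corrections before time $k$. We show by induction that the record through time $k-1$ is admissible, that the true trajectory $(d_0,\dots,d_{k-1})$ lies in $\mathcal D_{k-1}$, and that
$$\|d_k-\hat d_k^-\|^2+\epsilon^2n_k\le1+k(\rho+6\gamma).\tag{16}$$
For $k=0$ the first two claims are void, and (16) follows from $\mathcal X_0\subseteq\mathbb B$.

Assume the claims for some $k\le N$. During step 2 of Algorithm 1, put $e=d_k-\hat d_k^--\epsilon C^Tq$, so that $\delta=Ce+v_k$. If $|\delta_i|>\eta+\epsilon$, then $\varsigma C_ie>\epsilon$. The correction replaces $e$ by $e-\epsilon\varsigma C_i^T$, and
$$\|e-\epsilon\varsigma C_i^T\|^2\le\|e\|^2-2\epsilon^2+\epsilon^2=\|e\|^2-\epsilon^2.$$
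Thus the loop terminates, and
$$\|d_k-\hat d_k^+\|^2+\epsilon^2n_{k+1}\le1+k(\rho+6\gamma).$$
In particular, $\sum_{j\le k}\|q_j\|_1\le n_{k+1}\le K$.

At termination,
$$\|Cd_k-\hat y_k\|_\infty=\|\delta-v_k\|_\infty\le2\eta+\epsilon.$$
So $(d_0,\dots,d_k)\in\mathcal D_k$, and the extended record is admissible.

Since $d_k\in\mathcal E_k$, projection onto $\mathcal E_k$ gives $\|d_k-\hat d_k\|\le\|d_k-\hat d_k^+\|$. The diameter bound gives $\|d_k-\hat d_k\|\le2$. Applying (15) to $e=d_k-\hat d_k$ yields (16) at time $k+1$, which completes the induction.

Now (5a) and (5c) give the constraints and the cost bound. By (5b),
$$\|x_k\|\le\|\bar x_k+\hat d_k\|+\|d_k-\hat d_k\|\le3.\qquad∎$$

### Proof of Lemma 3

Assign a virtual state to each active copy. Outside handovers it is $x_k$. At time $k=t+i$ of a handover, the virtual states of the old and new copies are
$$\xi_k=x_k-\psi_i\zeta_k,\qquad \xi_k'=\phi_ix_k+(1-\psi_i)\zeta_k=\phi_i\xi_k+\zeta_k.$$
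The last equality uses $\phi_i\psi_i=\psi_i$. At $i=0$ we have $\xi_k=x_k$ and $\xi_k'=0\in\mathcal X_0$. At $i=2L$ we have $\xi_k'=x_k$. The definitions therefore agree at both ends of a handover.

The copies receive $C\xi_k+v_k$ and $C\xi'_k+\phi_iv_k$, so each sees its virtual state with noise at most $\eta$. We show by induction on $k$ that each virtual state follows (1), with that copy's outputs as inputs and with disturbances in $\mathcal W_\gamma$. As long as this holds, (7) applies to the copy. Steps outside handovers are immediate.

Consider a step with $0\le i<2L$. If $\psi_i>0$, then $\phi_{i+1}=1$. Hence (6) gives, in all cases,
$$\psi_iB(\mu'_k-\mu_k)=\psi_i(\zeta_{k+1}-A\zeta_k).$$
Substituting this into (1), and then using $\xi'_{k+1}=\phi_{i+1}\xi_{k+1}+\zeta_{k+1}$, gives
$$\xi_{k+1}=A\xi_k+B\mu_k+\tilde w_k,\qquad\tilde w_k=w_k-(\psi_{i+1}-\psi_i)\zeta_{k+1},$$
$$\xi'_{k+1}=A\xi_k'+B\mu_k'+\phi_{i+1}\tilde w_k+(\phi_{i+1}-\phi_i)A\xi_k.$$

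*Case $i<L$.* The two disturbances are $w_k$ and $\phi_{i+1}w_k+A\xi_k/L$. Convexity and $0\in\mathcal W$ give $\phi_{i+1}w_k\in\mathcal W$. Assumption 2 gives $\|A\|\le\sqrt5/2<2$, so $\|A\xi_k\|/L\le6/L\le\gamma$. Both disturbances lie in $\mathcal W_\gamma$.

*Case $i\ge L$.* Both disturbances equal $w_k-\zeta_{k+1}/L$. Here $\zeta_k=\xi_k'-\xi_k$, so
$$\zeta_{k+1}=(A\xi_k'+B\mu_k')-(A\xi_k+B\mu_k).$$
Each bracket is the next state that the corresponding virtual trajectory would reach under zero disturbance. Measured from the start of that copy, this next time is at most $P+2L=N$. By (7), each bracket has norm at most $3$. Hence $\|\zeta_{k+1}\|/L\le\gamma$, which completes the induction.

During a handover,
$$(x_k,u_k)=(1-\psi_i)(\xi_k,\mu_k)+\psi_i(\xi_k',\mu_k').$$
Convexity gives $(x_k,u_k)\in\mathcal Z$ and $\|x_k\|\le3$. Since $\ell$ is convex and nonnegative, the actual stage cost is at most the sum of the virtual stage costs. Each copy incurs total virtual cost at most $J$, and $\lceil t/P\rceil$ copies start before any given time $t\ge1$. This proves (8). ∎

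### Proof of Theorem 1

Lemmas 1–3 give (8). On measurement sequences that exceed the correction budget or leave $\mathcal T$, the controller may be defined arbitrarily, since these do not occur under (2).

The controller state consists of $k\bmod P$, a flag indicating whether $k<P$, and the records of at most two copies. The clock and flag determine the lengths of the records. Padded with zeros, a record is a vector in $\mathbb Z^{p(N+1)}$ of $1$-norm at most $K$. Splitting each entry into positive and negative parts shows that there are at most $\Gamma$ such vectors. Thus
$$|\Omega|\le2N\Gamma^2,\qquad\Gamma\le\Big(3+\frac{6p(N+1)}K\Big)^K.$$

If $N=4L$, then $24/\gamma\le N\le28/\gamma$ and $K_0\le K\le169K_0$. Bernoulli's inequality gives $\log_2(2N)\le K\log_2(1+2N/K)$. These bounds imply (9).

There are at most $(N+1)\Gamma$ records. For each, tabulate $u(\sigma)$ and the next prediction $C(A\bar x(\sigma)+Bu(\sigma)+A\hat d(\sigma))$. The first prediction is zero. By (6), $C\zeta_k$ is the difference of two $p$-vectors, one determined by each copy's record through time $k-1$. Tabulate both vectors for every record. Algorithms 1 and 2 then have the stated cost. ∎

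### Proof of Theorem 2

Process the records in order of length, discarding those with an inadmissible prefix. Write each disturbance as $w_j+g_j$, with $w_j\in\mathcal W$ and $\|g_j\|\le\gamma$. Then $\mathcal D(\sigma)$ is described by linear constraints and at most $N$ norm constraints. One cone program decides whether it is empty and, if it is not, computes $\hat d(\sigma)$.

For each inequality $a_x^Tx+a_u^Tu\le b$ of $\mathcal Z$, one more cone program computes $\Delta(\sigma)=\max_{d\in\mathcal E(\sigma)}a_x^Td$. Condition (5a) is equivalent to the resulting inequalities
$$a_x^T\bar x(\sigma)+a_u^Tu(\sigma)\le b-\Delta(\sigma).$$
Together with (5b) and the nominal dynamics, these form one final cone program. It is feasible by Lemma 1, and Lemmas 2 and 3 apply to any solution.

For $N=4L$, we have $\Gamma\le(2p(N+1)+1)^K$, $N\le28/\gamma$ and $K\le169K_0$. This gives the last claim. ∎

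### Proof of Corollary 1

Assumption 2 holds with $\rho=5a$. Let $\gamma=a\epsilon$, and write a disturbance in $\mathcal W_\gamma$ as $w_k+g_k$. The response $f_{k+1}=Af_k+g_k$ with $f_0=0$ satisfies $\|f_k\|\le\epsilon$. The difference $x_k-f_k$ is a closed-loop trajectory of $\pi$ with disturbance $w_k$ and noise $v_k+Cf_k$.

Hence $\pi$ is an infinite-horizon $(\gamma,2\eta+\epsilon)$-benchmark. Theorem 1, with $\ell=0$ and $N=4L$, gives the memory bound.

For the second claim, omit the projection in (4), so that $\hat d_j=\hat d_j^+$, and use the inputs (14). In the induction of Lemma 2, the projection served only to ensure $\|d_k-\hat d_k\|\le2$. This bound now holds directly, because corrections decrease the error and $2(1-a)+a+a\epsilon\le2$. The true trajectory therefore remains in $\mathcal D(\sigma)$. The argument of Lemma 1 gives (7), so Lemma 3 applies.

If $\pi$ is affine, then at each time every tabulated vector is an affine function of the record. Storing the coefficients takes $O(N^2p(m+p))$ numbers. A record has at most $K$ nonzero entries, so evaluation and corrections take $O(K(m+p))$ operations per step. Finally, $N=O(1/(a\epsilon))$ and $K=O(\epsilon^{-3})$. ∎

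### Proof of Theorem 3

*Upper bounds.* The upper bound in (11) follows from (9).

For (12), round each measurement to the nearest multiple of $\eta$ and pass it to the benchmark. The effective noise is at most $3\eta/2\le2\eta-\epsilon$, so this controller satisfies the hypothesis of Lemma 3 with $\ell=0$. Its measurements have magnitude at most $1+\eta$, so each rounded entry takes at most $2/\eta+4$ values. With $N=4L$, it suffices to store a clock, a flag, and $p(N+1)$ rounded entries for each of two copies. This gives the upper bound.

*A benchmark for (13).* We have $\|w\|\le1/(15T)\le h/5$ on $\mathcal W$ and $\|A\|\le1$. Thus Assumption 2 holds with $\rho=h$. Also $A^{T+D}=0$, $B=0$ and $D\le T$. Under disturbances in $\mathcal W_h$,
$$\|x_k\|\le(T+D)\Big(\frac1{15T}+h\Big)\le\frac2{15}+\frac23+2h<1.$$
Let $u_k=y_{k-D}$ for $k\ge D$, and $u_k=0$ otherwise. Then $\|x_k^{T+D}-u_k\|_\infty\le\nu+Dh\le\beta$. This is an infinite-horizon $(h,\nu)$-benchmark.

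*Lower bounds.* Call a pair consisting of a time in $[T,T+D)$ and a sensor a *position*. There are $pD$ positions, and $D\ge\epsilon/(4h)$. Let $\tau\ge0$, and let $I$ be a set of positions with $\tau\sqrt{|I|}\le1/30$. Define the measurement sequence $y^I$ to equal $\eta+\tau$ on $I$, $-\eta$ at the other positions, and zero at all other times.

Write $\mathbf 1_I$ and $\mathbf 1_j$ for indicator signals. Each of the signals
$$\tau\mathbf 1_I+2\eta\mathbf 1_j\quad(j\in I),\qquad\tau\mathbf 1_I-2\eta\mathbf 1_j\quad(j\notin I)$$
has norm at most $1/15$ and is within $\eta$ of $y^I$ in every entry. Each can therefore produce $y^I$ under (2).

Take any controller that satisfies the constraints. Let $U_j$ be the entry of its response to $y^I$ that acts on position $j$, $D$ steps later. Then
$$U_j\ge\tau+2\eta-\beta\quad(j\in I),\qquad U_j\le\beta-2\eta\quad(j\notin I).$$
If $\tau>2(\beta-2\eta)$, these inputs determine $I$. They are applied at times $k\ge T+D$, when the measurements are zero. So the controller state $\omega_{T+D}$ determines $I$.

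For $\nu=2\eta-\epsilon$, take $\tau=0$. Every set $I$ is allowed, and the memory is at least $pD\ge p\epsilon/(4h)$.

For $\nu=2\eta+\epsilon$, take $\tau=4\epsilon$ and all sets of size $r=\lfloor(120\epsilon)^{-2}\rfloor\ge1$. Since $h\le\epsilon^6$,
$$pD/r\ge p\epsilon^3/h\ge\sqrt{p/h}.$$
The memory is at least $\log_2\binom{pD}{r}\ge r\log_2(pD/r)\ge\frac r2\log_2(p/h)$. ∎

### Proof of Proposition 1

Take $v=0$ and signals $s$ supported on the $pD$ positions. The state $\hat x_{T+D}$ is an affine function of $s$ whose linear part has rank at most $n$. Let $\Pi$ be the orthogonal projector onto the kernel of that linear part. Its trace is at least $pD-n$, so $\Pi_{jj}\ge1-n/(pD)$ for some position $j$.

The signals $\pm\frac1{15}\Pi\mathbf 1_j$ can both occur, and they lead to the same inputs from time $T+D$ on. The constraint at position $j$ therefore requires $\Pi_{jj}/15\le\beta\le1/24$. Thus
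$$n\ge\tfrac38\,pD\ge\frac{3p\epsilon}{32h}.$$
Since $n^f=p(T+D)\le0.34\,p/h$, the claim follows. ∎

### Proof of Theorem 4

The upper bound follows from (9). For the lower bound, let $\nu=2\eta+\epsilon\le3\epsilon$, and set
$$\alpha=768\epsilon,\qquad r=\Big\lfloor\frac1{18\alpha^2}\Big\rfloor,\qquad\theta=\alpha\sqrt{2r},\qquad b=\Big\lceil\frac2{r\rho}\Big\rceil.$$
Use the transport model with
$$T=rb,\qquad D=E=T\Big\lfloor\frac1{160\gamma T}\Big\rfloor,\qquad\lambda=\sqrt{T/D},\qquad\mathcal S=\{\|\cdot\|_\infty\le\alpha,\ \|\cdot\|_1\le2r\alpha\}.$$
The constraint is that the outlet has Euclidean norm at most $\theta/4$.

The hypotheses give
$$r\ge\frac1{36\alpha^2},\qquad\frac15\le\theta\le\frac13,\qquad b\ge\frac{16\epsilon^2}\rho\ge16,\qquad\frac2\rho\le T\le\frac4\rho.$$
In particular $160\gamma T\le1$, so
$$D\ge T,\qquad\frac1{320}\le D\gamma\le\frac1{160}\le\frac\theta{32}.$$
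Since $\mathcal S\subseteq\theta\mathbb B$, we have $\|w\|\le\rho/6$ on $\mathcal W$, and Assumption 2 holds.

*A benchmark.* Use soft thresholding [22], defined entrywise by
$$\hat s_k=\operatorname{sign}(y_k)\max\{|y_k|-\nu,0\}.$$
Apply $u_k=\hat s_{k-D}$, with all signals zero at negative times. If $\|v_k\|_\infty\le\nu$, then entrywise
$$|s_k-\hat s_k|\le\min\{|s_k|,2\nu\}.$$

Write the disturbance as $w_k+g_k$, with $w_k\in\mathcal W$ and $\|g_k\|\le\gamma$, and split $s=s^w+s^g$ accordingly. By (10), a window of $D$ consecutive samples involves disturbances from at most $2D$ times, and it involves each disturbance entry at most once. On any such window,
$$\|s^w\|_\infty\le\alpha,\qquad\lambda^2\|s^w\|_1\le4r\alpha,\qquad\|s^g\|^2\le2DT\gamma^2,$$
where the last bound uses the Cauchy–Schwarz inequality. Hence $\lambda\|s^w\|\le\sqrt2\,\theta$ and $\lambda\|s^g\|\le2D\gamma$.

Entrywise, $|s-\hat s|\le\min\{|s^w|,2\nu\}+|s^g|$. On the window, therefore,
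$$\lambda\|s-\hat s\|\le\lambda\sqrt{2\nu\|s^w\|_1}+2D\gamma\le\sqrt{8\nu r\alpha}+2D\gamma\le\frac\theta8+2D\gamma.$$
The part of $g$ that enters after the source stays in the system for at most $2D$ steps. It contributes at most $2D\gamma$ in norm.

The outlet thus has norm at most $\theta/8+4D\gamma\le\theta/4$. The source has norm at most $\theta+T\gamma$, and the transit section has norm at most $\sqrt2\,\theta+4D\gamma$. The total is less than $3\theta\le1$. This is an infinite-horizon $(\gamma,\nu)$-benchmark.

*Counting states.* Divide $[T,T+D)$ into $R=D/b$ blocks of length $b$. Consider signals that have exactly one entry equal to $\alpha$ in each block and are zero elsewhere. A window of length $T$ meets at most $r+1\le2r$ blocks, so all these signals can occur.

The signals are words of length $R$ over an alphabet of size $Q=pb\ge16$. At most $2^RQ^{R/2}$ words differ from a given word in fewer than $R/2$ blocks. Greedy selection therefore gives at least $(Q/4)^{R/2}\ge Q^{R/4}$ words, any two of which differ in at least $R/2$ blocks. Two selected signals satisfy
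$$\lambda\|s-s'\|\ge\lambda\alpha\sqrt R=\alpha\sqrt r=\theta/\sqrt2>\theta/2.$$

Take $v=0$, and suppose two selected signals lead to the same controller state at time $T+D$. All later measurements are zero, so all later inputs agree. At time $T+2D$, the outlet holds the vectors $\lambda(s_{k-D}-u_k)$ for $T+D\le k<T+2D$. The two outlet states are then more than $\theta/2$ apart, so one of them violates the constraint.

The memory is therefore at least $\frac R4\log_2(pb)$. The result follows from
$$R=\frac{Dr}T\ge\frac{r\rho}{1280\gamma},\qquad r\ge\frac1{36(768\epsilon)^2},\qquad b\ge\frac{16\epsilon^2}\rho.\qquad∎$$
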